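\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Convergence of the federated EM algorithm\\ from one Gaussian integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Chandak and Kulkarni bound the error after one step of the
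Expectation-Maximization (EM) algorithm for a federated mixture of $K$ linear
regressions, with $m$ clients and $n$ observations per client. Their main result
has a population part and an empirical part. We give a short proof of the
population part, based on one Gaussian integral. It yields a smaller bound, which
does not involve the largest separation between components and needs only a
constant signal-to-noise ratio. The empirical part is false as stated, because it
omits a sampling error of order $(mn)^{-1/2}$. We give counterexamples and deduce
a corrected theorem from the same integral. The corrected theorem also covers
iterations that reuse the data.
\end{abstract}

\noindent\textbf{MSC:} Primary 62H12; secondary 62H30.\\
\textbf{Keywords:} federated learning, EM algorithm, mixed linear regression,
Chernoff bound.

\section{Introduction}

In federated learning, many clients with small datasets cooperate to fit a
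model. Their data seldom have a common distribution. A basic model for this
heterogeneity is the federated mixture of linear regressions (FMLR), in which
each client draws all $n$ of its observations from one of $K$ unknown
regressions. Since these observations share one hidden label, the label becomes
easy to guess as $n$ grows. The EM algorithm \cite{DLR} should then behave almost
like least squares with known labels.

Tao, Chandak and Kulkarni \cite{TCK} study this effect for general $K$. Their
analysis introduces three good events for each pair of components and splits the
error according to which event fails. It then needs moments and sub-exponential
norms conditional on each failure. We ask:
\textit{Can the posterior weights be integrated directly, without splitting into
these events?}

\subsection{Our contributions}

They can. The weight that a client gives to a wrong component is at most any
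power $\tau\in[0,1]$ of a likelihood ratio. That power is the exponential of a
quadratic form in a Gaussian matrix, so its integral is given by a determinant
(Lemma~\ref{lem:gauss}). This computation replaces the good events and all the
conditional estimates.

The main result of \cite{TCK} consists of its Theorem~4.2 (population EM) and its
Theorem~4.3 (empirical EM). Our Theorem~\ref{thm:pop} implies the first in full,
and its proof uses no concentration inequality and no cited result. The second
cannot be proved as stated: Propositions~\ref{prop:clt} and~\ref{prop:base}
disprove it in both of its regimes. Our Theorem~\ref{thm:emp} replaces it. For
every fixed model, it recovers the bound claimed in \cite{TCK} with the missing
sampling error added (Corollary~\ref{cor}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup}
describes the model and the algorithm. The theorems are in
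Section~\ref{sec:results} and the counterexamples in Section~\ref{sec:examples}.
Section~\ref{sec:conclusion} lists open points. Proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Data Heterogeneity:}
The fact that a batch of $n$ observations is misclassified with exponentially
small probability underlies clustered federated learning \cite{GCYR,SXY} and
meta-learning for mixed regression \cite{KSSKO}. In panel data, Bonhomme and
Manresa \cite{BM} use the rarity of misclassification to compare an estimator
with least squares under known labels, as we do. These works assign each client
to a single cluster. For one observation and no noise, Yi, Caramanis and Sanghavi
\cite[Lemma~1]{YCS} bound the probability of a wrong assignment by a ratio of two
norms. Lemma~\ref{lem:gauss} is an analogue for soft assignments and batches.

\medskip\noindent
\textbf{Mixture Models and EM Algorithm:}
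The method of good events in \cite{TCK} descends from Balakrishnan, Wainwright
and Yu \cite{BWY} and from Kwon and Caramanis \cite{KC}, who treat $n=1$. We
follow \cite{KC,TCK} in writing the error as $A^{-1}B$. We also take from
\cite{KC} the observation that the small weight of a distant component offsets
its distance. Reisizadeh, Gatmiry and Ozdaglar \cite{RGO} obtain the rate
$(mn)^{-1/2}$ in a constant number of iterations, without fresh samples, for two
symmetric components and $n$ at least a large multiple of $d+\log m$. Expected
posterior weights are central to the analyses of Gaussian mixtures in
\cite{SN,BKL}. Recent work treats agnostic mixtures \cite{Ghosh} and federated
mixtures with an unknown number of components \cite{IGX}.

Replacing a minimum by a fractional power is Chernoff's classical device
\cite{Chernoff}; see \cite{DGGT} for its role in clustering. Our contribution is
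to apply it to the weighted Gram matrices of the M-step, integrating over the
covariates and the noise together. We know of no earlier proof of the population
theorem for general $K$ and $n$ other than the argument in \cite{TCK}.

\section{Problem Setup and EM Algorithm}\label{sec:setup}

\subsection{The FMLR model}

Fix $K\ge2$, distinct vectors $\theta_1^*,\dots,\theta_K^*\in\R^d$, and
$\sigma>0$. Client $j\in[m]$ has a hidden label $Z_j$ and observes
$X_j\in\R^{n\times d}$ and $Y_j=X_j\theta^*_{Z_j}+\varepsilon_j\in\R^n$.

\begin{assumption}[Gaussian model]\label{as:dgp}
The labels are uniform on $[K]$. The entries of the $n\times(d+1)$ matrices
$G_j=[X_j,\ \varepsilon_j/\sigma]$ are standard normal. All labels and entries
are independent.
\end{assumption}

This assumption is in force throughout.

\subsection{Notation}

We omit the index $j$ for a generic client, and use the following notation.
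\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the
  positive semidefinite order.
\item $\Delta_{kl}=\|\theta_k^*-\theta_l^*\|$. Its extreme values over $k\ne l$
  are $\Dmin$ and $\Dmax$, and $\mathrm{SNR}=\Dmin/\sigma$.
\item $\B(D)$ is the set of $\theta=(\theta_1,\dots,\theta_K)$ with
  $\max_k\|\theta_k-\theta_k^*\|\le D$.
\item $\E_m$ is the average over the $m$ clients, and $\E_\infty=\E$.
\item In our own results, $\lesssim$ hides an absolute constant unless we say
  otherwise.
\end{itemize}

\subsection{EM Algorithm}

One iteration from $\theta$ computes, for each $k\in[K]$,
\[
  w_k=w_k(\theta)
  =\frac{\exp(-\|Y-X\theta_k\|^2/2\sigma^2)}
        {\sum_{l}\exp(-\|Y-X\theta_l\|^2/2\sigma^2)},
  \qquad
  \theta_k^+=\E_m[w_kX^TX]^{-1}\,\E_m[w_kX^TY].
\]
These are the E-step and the M-step. The \emph{population} algorithm has
$m=\infty$. The \emph{empirical} algorithm has $m<\infty$, and we then also write
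$\widehat\theta_k^+$ for the update.

We record one deterministic inequality for each step. For $u,v\in\R^{d+1}$, put
\[
  W(u,v)=\min\Big\{1,\ \exp\big(\tfrac12\|Gu\|^2-\tfrac12\|Gv\|^2\big)\Big\}.
\]

\begin{proposition}[E-step]\label{prop:E}
Let $\theta\in\B(D)$, $k\ne l$ and $a=\sqrt{D^2+\sigma^2}$. The vectors
$u=(\theta_l^*-\theta_l,\sigma)/a$ and $v=(\theta_l^*-\theta_k,\sigma)/a$ satisfy
$\|u\|\le1$ and $\|v\|\ge(\Delta_{kl}-D)/a$. On $\{Z=l\}$ we have
$w_k\le W(u,v)$.
\end{proposition}

For the M-step, define the positive semidefinite matrices
\[
  H_{lk}=\frac Kn\,\E_m\big[\ind\{Z=l\}\,w_k\,G^TG\big],
  \qquad
  S_l=\sum_{k}H_{lk}=\frac Kn\,\E_m\big[\ind\{Z=l\}\,G^TG\big].
\]
Thus $H_{lk}$ measures how much of the data from component $l$ is credited to
component $k$.

\begin{proposition}[M-step]\label{prop:M}
Let $m\le\infty$. If $H_{kk}$ is positive definite, then $\theta_k^+$ is well
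defined, and for every $c\in\R$,
\[
  \lambda_{\min}(H_{kk})\,\|\theta_k^+-\theta_k^*\|
  \le\sigma\|S_k-cI\|
  +\sum_{l\ne k}\Big((\Delta_{kl}+\sigma)\|H_{lk}\|+\sigma\|H_{kl}\|\Big).
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:setup}.

\section{Main Results}\label{sec:results}

We treat the population algorithm first and the empirical algorithm second, under
a common assumption.

\begin{assumption}[Initialization and separation]\label{as:init}
The current iterate lies in $\B(D)$ for a nonrandom $D\le\Dmin/4$, and
$\mathrm{SNR}\ge100$.
\end{assumption}

In \cite{TCK}, $D=\alpha\Dmin$ with $\alpha\in(0,1/4)$, and
$\mathrm{SNR}\gtrsim\sqrt K$. As the proof there requires, the latter means
$\mathrm{SNR}\ge C\sqrt K$ for a large enough constant $C$. These hypotheses
therefore imply Assumption~\ref{as:init}.

Let $\psi(x)=2x/(1+x^2)$, which is increasing on $[0,1]$, and set
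\[
  a=\sqrt{D^2+\sigma^2},\qquad q=\frac{a}{\Dmin-D},\qquad
  \rho=\psi(q),\qquad \bar\rho=1.01\rho .
\]
Assumption~\ref{as:init} gives $q\le0.3336$ and $\rho\le0.6004$, so
\begin{equation}\label{eq:rho}
  \rho<\bar\rho<e^{-1/2}.
\end{equation}

\begin{theorem}[Population EM]\label{thm:pop}
Under Assumptions~\ref{as:dgp} and~\ref{as:init}, the population update satisfies
the following.
\begin{enumerate}
\item[(i)] If $K\rho^n\le1/4$, then
  $\max_k\|\theta_k^+-\theta_k^*\|\le12K\rho^{n-1}\sqrt{D^2+\sigma^2}$.
\item[(ii)] For every $n>\log K$,
  \[
    \max_k\|\theta_k^+-\theta_k^*\|\le C\,\frac{\Dmin\,e^{-n/4}}{\sqrt n}.
  \]
  The constant $C$ is absolute if $n\ge8\log K$, and depends only on $K$
  otherwise.
\end{enumerate}
\end{theorem}

Theorem~4.2 of \cite{TCK} bounds the same error by a constant times
\[
  \frac{\alpha\Dmin\sqrt n\,\sigma e^{-C_\alpha n}}{1-Ke^{-n}}
  +\frac{\Dmax e^{-n/K^2}}{\sqrt n\,(1-Ke^{-n})}
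  +\frac{e^{-n}}{\sqrt n},
  \qquad C_\alpha=\frac{(1-4\alpha)^2}{64\alpha^2}.
\]
There $K$ is fixed, and the constant absorbs the powers of $K$ in the last
display of the proof. The denominators are positive exactly when $n>\log K$.
Since $K\ge2$, the middle term alone is then at least $\Dmin e^{-n/4}/\sqrt n$.
Hence (ii) implies that theorem over its whole range. It also shows that the
dependence on $\Dmax$ is unnecessary.

We turn to finite $m$. Let
$D_t=\max_k\|\widehat\theta_k^{(t)}-\theta_k^*\|$ be the error of the $t$-th
iterate. For $D_t\le\alpha\Dmin$, $n\gtrsim\log K$ and $m\gtrsim K\log K$,
Theorem~4.3 of \cite{TCK} claims that, with high probability, $D_{t+1}$ is at
most of order
\begin{equation}\label{eq:claim}
\begin{aligned}
  r_1&=\frac{D_t}{mn^{1/4}}+\frac{\Dmax}{m\sqrt n}
       +(n^{3/2}\Dmin+n\Dmax)e^{-n}
  &&\text{if } m\lesssim e^n,\\
  r_2&=\frac{KD_t}{n^{1/4}}e^{-(C_\alpha-1)n/2}
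       +K\sigma\sqrt{\frac dn}\,e^{-n}+\frac{e^{-n}}{n^{1/4}}
  &&\text{if } m\gtrsim e^n.
\end{aligned}
\end{equation}
Section~\ref{sec:examples} shows that both lines are false. The following holds
in their place.

\begin{theorem}[Empirical EM]\label{thm:emp}
Let Assumptions~\ref{as:dgp} and~\ref{as:init} hold, let $\delta\in(0,1)$, and
put $L=d+\log(K/\delta)$. Consider either of two cases:
\begin{enumerate}
\item[(a)] $\Theta$ consists of one nonrandom point of $\B(D)$, and $\nu=n$;
\item[(b)] $\Theta=\B(D)$, and $\nu=n-20(d+1)$.
\end{enumerate}
Suppose that, for a sufficiently large absolute constant $C_0$,
\[
  \nu\ge C_0\log K,\qquad m\ge C_0K\log(K/\delta),\qquad mn\ge C_0KL.
\]
Then, with probability at least $1-\delta$, the update of every
$\theta\in\Theta$ is well defined and satisfies
\[
  \max_k\|\widehat\theta_k^+-\theta_k^*\|
  \lesssim\sigma\sqrt{\frac{KL}{mn}}
  +\frac{K^2\Dmax}{n}\Big(\frac Lm+\bar\rho^{\,\nu}\Big).
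\]
\end{theorem}

For fixed $d$ and $\delta$, the three conditions reduce to $n\gtrsim\log K$ and
$m\gtrsim K\log K$, as in \cite{TCK}. The argument there treats the current
iterate as independent of the data, which is case (a). Case (b) allows any
dependence, so the same data may be used at every iteration.

\begin{corollary}\label{cor}
Assume the conditions of Theorem~\ref{thm:emp}(b), and let $\alpha\in(0,1/4)$.
With probability at least $1-2\delta$, every iterate with $D_t\le\alpha\Dmin$
satisfies
\[
  D_{t+1}\lesssim
  \begin{cases}
    \sigma/\sqrt{mn} & \text{if } m\lesssim e^n,\\
    \sigma/\sqrt{mn}+r_2 & \text{if } m\gtrsim e^n.
  \end{cases}
\]
Here the constants depend on $\delta$ and on the model
$(K,d,\sigma,\theta^*)$, but not on $m$, $n$ or $t$.
\end{corollary}

So, for a fixed model, \eqref{eq:claim} becomes true once $\sigma/\sqrt{mn}$ is
added. When $m\lesssim e^n$, a single iteration attains the rate of least squares
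with known labels.

\section{Examples}\label{sec:examples}

We test the bounds on two explicit models, with details in
Appendix~\ref{app:examples}. In both, $K=2$, $\sigma=1$ and
$\Dmin=\Dmax=\Delta$. The first shows that the sampling error cannot be omitted,
even when EM starts at the truth.

\begin{proposition}[Sampling error]\label{prop:clt}
Let $d=1$ and $\theta=\theta^*=(0,\Delta)$, with any fixed $\Delta\ge100$. If
$n\to\infty$ and $n\le m\le e^{2n}$, then
$\sqrt{mn}\,(\widehat\theta_1^+-\theta_1^*)$ converges in distribution to
$\N(0,2)$.
\end{proposition}

Here $D_t=0$. For $m=n$ the error has order $n^{-1}$, whereas
$r_1=O(n^{-3/2})$. For $m=\lceil e^{3n/2}\rceil$ it has order
$n^{-1/2}e^{-3n/4}$, whereas $r_2=O(e^{-n})$. Both lines of \eqref{eq:claim} thus
fail with probability tending to one, even if logarithmic factors are allowed.
The term is lost in the step ``Final bound'' of \cite[Appendix~B.2]{TCK}. The
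factor $\max\{1/K,\log(dK^2/\delta)/m\}^{1/2}$ is replaced there by $m^{-1/2}$,
although it equals $K^{-1/2}$ under the condition imposed on $m$.

The second example concerns the base of the exponential term.

\begin{proposition}[Misclassification error]\label{prop:base}
Let $d=2$, $\alpha\in(0,1/4)$, and
\[
  \theta_1^*=0,\qquad \theta_2^*=\Delta\be_1,\qquad
  \theta_1=\alpha\Delta\be_1,\qquad \theta_2=\Delta(\be_1+\alpha\be_2).
\]
Fix $0<\beta<\psi(\alpha/(1-\alpha))$ and a sequence $m=m_n\ge\beta^{-n}$. If
$\Delta=\Delta_n$ grows fast enough, then
$\Prob(\|\widehat\theta_1^+-\theta_1^*\|\ge\Delta\beta^n)\to1$.
\end{proposition}

With $D=\alpha\Delta$ we have $\rho\to\psi(\alpha/(1-\alpha))$. At high SNR, the
base $\bar\rho$ in Theorem~\ref{thm:emp} is therefore optimal up to the factor
$1.01$. Moreover, adding $\sigma/\sqrt{mn}$ does not repair \eqref{eq:claim}
uniformly in $\Delta$:
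\begin{itemize}
\item for $\alpha=1/5$, $\beta=2/5$ and $m=\lfloor e^n\rfloor$, we have
  $r_1=O(\Delta n^{3/2}e^{-n})$;
\item for $\alpha=1/40$, $\beta=1/20$ and $m=20^n$, we have
  $r_2=O(\Delta e^{-9n}+1)$.
\end{itemize}
These quantities and $\sigma/\sqrt{mn}$ are $o(\Delta\beta^n)$ when $\Delta$
grows fast enough. So the constants in Corollary~\ref{cor} must depend on the
model.

\section{Conclusions and future work}\label{sec:conclusion}

One Gaussian integral controls the data that EM credits to wrong components. It
proves the population theorem of \cite{TCK} and a corrected form of the empirical
theorem. Two questions remain open here.
\begin{itemize}
\item \textbf{Constants:} We have not optimized the threshold $100$ for the SNR,
  or the polynomial dependence on $K$ when $\log K<n<8\log K$. What are the
  best possible values?
\item \textbf{Other designs:} Propositions~\ref{prop:E} and~\ref{prop:M} use no
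  distributional assumption. Which non-Gaussian designs admit a substitute for
  Lemma~\ref{lem:gauss} with a sharp base?
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:setup}

\subsection{Proof of Proposition~\ref{prop:E}}
\begin{proof}
The norm bounds follow from $\theta\in\B(D)$ and the triangle inequality. On
$\{Z=l\}$ we have $Y-X\theta_l=aGu$ and $Y-X\theta_k=aGv$. Since $a\ge\sigma$,
\[
  w_k\le\min\{1,w_k/w_l\}=W(u,v)^{a^2/\sigma^2}\le W(u,v).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:M}}
\begin{proof}
Let $P=[I_d,\,0]$ and $y_l=(\theta_l^*-\theta_k^*,\sigma)\in\R^{d+1}$. Then
$X=GP^T$, and $Y-X\theta_k^*=Gy_l$ on $\{Z=l\}$. The M-step therefore reads
$A(\theta_k^+-\theta_k^*)=B$, where
\begin{equation}\label{eq:AB}
  A=\sum_lPH_{lk}P^T,\qquad
  B=\sum_lPH_{lk}y_l=PS_ky_k+\sum_{l\ne k}P(H_{lk}y_l-H_{kl}y_k).
\end{equation}
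We have $A\succeq\lambda_{\min}(H_{kk})I$. Since $Py_k=0$, we may replace $S_k$
by $S_k-cI$ in $B$. Finally, $\|y_k\|=\sigma$ and
$\|y_l\|\le\Delta_{kl}+\sigma$.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:pop}}
\begin{proof}
Here $S_k=I$ and $H_{lk}=n^{-1}\E[w_kG^TG\mid Z=l]$. For $l\ne k$, put
$q_{kl}=a/(\Delta_{kl}-D)\le q$. Proposition~\ref{prop:E} and
Lemma~\ref{lem:gauss} with $h(z)=z$ give
\[
  \|H_{lk}\|\le2\psi(q_{kl})^n\le\min\{2\rho^n,\ 4q_{kl}\rho^{n-1}\}.
\]
The same bound holds for $H_{kl}$. Also
$(\Delta_{kl}+2\sigma)q_{kl}\le(1.02/0.75)a\le1.5a$. Proposition~\ref{prop:M}
with $c=1$ now yields
\begin{equation}\label{eq:pop}
  \lambda_{\min}(H_{kk})\,\|\theta_k^+-\theta_k^*\|\le6Ka\rho^{n-1}.
\end{equation}
Since $H_{kk}=I-\sum_{l\ne k}H_{kl}\succeq(1-2K\rho^n)I$, part (i) follows.

If $n\ge8\log K$, then \eqref{eq:rho} gives $K\rho^n\le K^{-3}<1/4$ and
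$K\rho^{n-1}\le e^{1/2-3n/8}\lesssim e^{-n/4}/\sqrt n$. As $a\le\Dmin$, part (i)
implies (ii) in this range.

\medskip\noindent\textbf{The range $\log K<n<8\log K$.}
By \eqref{eq:pop}, it suffices to bound $\lambda_{\min}(H_{kk})$ below by a
positive function of $K$. All expectations below are conditional on $Z=k$. Put
$\phi_l=\exp(-50\|Y-X\theta_l\|^2/\Dmin^2)$. Since $100\sigma^2/\Dmin^2\le1$, we
have $w_l\le\min\{1,w_l/w_k\}\le\phi_l/\phi_k$. Hence
\[
  w_k\ge\phi_kw_k=\phi_k-\sum_{l\ne k}\phi_kw_l\ge\phi_k-\sum_{l\ne k}\phi_l .
\]
The entries of $Y-X\theta_l$ are independent centered Gaussians, so
\[
  \E\phi_l=\Big(1+100\,\frac{\sigma^2+\|\theta_l-\theta_k^*\|^2}{\Dmin^2}\Big)^{-n/2}.
\]
The expression in parentheses is at most $7.26<e^2$ for $l=k$, and at least
$57.25>e^4$ for $l\ne k$. Using $K<e^n<K^8$, we get
\[
  p:=\E w_k\ge e^{-n}-(K-1)e^{-2n}\ge e^{-2n}\ge K^{-16}.
\]
For a unit vector $x$, let $g\sim\N(0,1)$ be the first entry of $Gx$. The weight
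$w_k$ is symmetric in the rows of $G$, and $\Prob(|g|<p/2)\le p/2$. Therefore
\[
  x^TH_{kk}x=\E[w_kg^2]\ge(p/2)^2\big(p-\Prob(|g|<p/2)\big)\ge p^3/8.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:emp}}

We use three standard facts. The first is the Chernoff bound for a binomial
variable. The others are Corollary~5.35 and Lemmas~5.2 and~5.4 of \cite{V}.
\begin{enumerate}
\item[(F1)] A binomial variable $N$ with mean $\mu$ satisfies
  $\Prob(|N-\mu|>\mu/2)\le2e^{-\mu/12}$.
\item[(F2)] For $N\ge p$, all singular values of an $N\times p$ standard Gaussian
  matrix are within $\sqrt p+z$ of $\sqrt N$, with probability at least
  $1-2e^{-z^2/2}$.
\item[(F3)] The unit sphere of $\R^p$ has an $\eta$-net with at most
  $(1+2/\eta)^p$ points. For a symmetric matrix $R$, the maximum of $|x^TRx|$
  over a $1/4$-net is at least $\|R\|/2$.
\end{enumerate}

\begin{proof}
\textbf{Bounding $S_k$.}
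Let $N_k$ be the number of clients with label $k$, and put $c_k=KN_k/m$. By (F1),
all $c_k$ lie in $[1/2,3/2]$ with probability at least $1-\delta/3$. Given the
labels, $(mn/K)S_k$ is the Gram matrix of an $nN_k\times(d+1)$ standard Gaussian
matrix. Apply (F2) with $z^2=2\log(6K/\delta)$ and use $mn\ge C_0KL$. Outside a
further event of probability $\delta/3$,
\begin{equation}\label{eq:S}
  \max_k\|S_k-c_kI\|\lesssim\sqrt{\frac{KL}{mn}} .
\end{equation}

\medskip\noindent\textbf{Bounding $H_{lk}$ for $k\ne l$.}
Define
\[
  \omega_l=\ind\{Z=l\}\sup_{\theta\in\Theta}\sum_{k\ne l}w_k(\theta)\in[0,1],
  \qquad R_l=\frac Kn\,\E_m[\omega_lG^TG].
\]
Then $\sum_{k\ne l}H_{lk}\preceq R_l$ for every $\theta\in\Theta$. Let $s=1/400$.
We claim that, for each unit vector $x$,
\begin{equation}\label{eq:mgf}
  \E\big[\omega_l\,e^{s\|Gx\|^2}\big]\le\bar\rho^{\,\nu}.
\end{equation}
In case (a), Proposition~\ref{prop:E} and Lemma~\ref{lem:gauss} with
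$h(z)=e^{sz}$ bound the left side by
$\frac{K-1}{K}\rho^n(1-4s)^{-n/2}\le(1.006\rho)^n$. In case (b), insert
Lemma~\ref{lem:net} between these two steps. Since $\psi(1.003q)\le1.003\rho$,
the bound becomes $(41/q)^{2(d+1)}\bar\rho^{\,n}$. By $\bar\rho\le2.02q$ and
\eqref{eq:rho}, we have $41/q\le83/\bar\rho\le\bar\rho^{-10}$. This proves
\eqref{eq:mgf}.

By convexity, $e^{\omega z}\le1+\omega e^z$ for $\omega\in[0,1]$. As the clients
are independent, \eqref{eq:mgf} gives
\[
  \E\exp\Big(\frac{smn}{K}\,x^TR_lx\Big)
  \le(1+\bar\rho^{\,\nu})^m\le\exp(m\bar\rho^{\,\nu}).
\]
By Markov's inequality, $x^TR_lx\le K(m\bar\rho^{\,\nu}+z)/(smn)$ with
probability at least $1-e^{-z}$. Take $z=\log(3K\cdot9^{d+1}/\delta)$, and take a
union bound over $l$ and over the $1/4$-net in (F3). With probability at least
$1-\delta/3$,
\begin{equation}\label{eq:R}
  \max_l\|R_l\|\lesssim\frac Kn\Big(\frac Lm+\bar\rho^{\,\nu}\Big).
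\end{equation}

\medskip\noindent\textbf{Conclusion.}
We have $KL/(mn)\le1/C_0$ and $K\bar\rho^{\,\nu}\le K^{1-C_0/2}$. For large
$C_0$, the left sides of \eqref{eq:S} and \eqref{eq:R} are thus at most $1/8$,
and $H_{kk}\succeq S_k-R_k\succeq I/4$. Proposition~\ref{prop:M} with $c=c_k$
gives, for every $\theta\in\Theta$,
\[
  \|\widehat\theta_k^+-\theta_k^*\|
  \le4\sigma\|S_k-c_kI\|+4K(\Dmax+2\sigma)\max_l\|R_l\|.
\]
Substitute \eqref{eq:S} and \eqref{eq:R}, and use $\sigma\le\Dmax$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Apply Theorem~\ref{thm:emp}(b) twice, with $D=\Dmin/4$ and with $D=\Dmin/12$. The
first application and \eqref{eq:rho} give
$D_{t+1}\lesssim\sigma/\sqrt{mn}+e^{-n/2}/n$. This settles the case
$m\lesssim e^n$.

If $D_t>\Dmin/12$, then $\alpha>1/12$ and $C_\alpha<1$. Hence
$r_2\gtrsim n^{-1/4}$, which dominates $e^{-n/2}/n$. If $D_t\le\Dmin/12$, use the
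second application, in which $q\le0.1$ and $\bar\rho<e^{-1}$. It gives
$D_{t+1}\lesssim\sigma/\sqrt{mn}+e^{-n}/n$, and $e^{-n}/n\le r_2$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[The Gaussian integral]\label{lem:gauss}
Let $0<\gamma<1$, $\|u\|\le1$ and $\|v\|\ge1/\gamma$. For every unit vector $x$
and every nondecreasing $h\colon[0,\infty)\to[0,\infty)$,
\[
  \E\big[W(u,v)\,h(\|Gx\|^2)\big]\le\psi(\gamma)^n\,\E\,h(2\chi_n^2).
\]
\end{lemma}
\begin{proof}
Put $\tau=(1-\gamma^2)/2$ and $M=I-\tau uu^T+\tau vv^T$. Then $M\succeq I/2$, and
\[
  \det M=(1-\tau\|u\|^2)(1+\tau\|v\|^2)+\tau^2\langle u,v\rangle^2
  \ge(1-\tau)(1+\tau/\gamma^2)=\psi(\gamma)^{-2}.
\]
Since $\min\{1,e^z\}\le e^{\tau z}$, we have
$W(u,v)\le\exp(\frac\tau2\|Gu\|^2-\frac\tau2\|Gv\|^2)$. This exponential times
the density of $G$ equals $(\det M)^{-n/2}$ times the density of a matrix with
independent $\N(0,M^{-1})$ rows. Under the latter law, $\|Gx\|^2$ is distributed
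as $(x^TM^{-1}x)\chi_n^2$, and $x^TM^{-1}x\le2$.
\end{proof}

The next lemma is needed only for data-dependent iterates, in
Theorem~\ref{thm:emp}(b).

\begin{lemma}\label{lem:net}
Let $0<q<1$ and $\kappa=1.003$. There is a set $\mathcal U$ of at most
$(41/q)^{d+1}$ unit vectors such that, for every $G$ and all $u,v$ with
$\|u\|\le1$ and $\|v\|\ge1/q$,
\[
  W(u,v)\le\sum_{u',v'\in\mathcal U}W\big(u',v'/(\kappa q)\big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal U$ be the net in (F3) with $\eta=q/20$. Let $\lambda_+$ and
$\lambda_-$ be the largest and smallest eigenvalues of $G^TG$. Choose
$u',v'\in\mathcal U$ within $\eta$ of corresponding unit eigenvectors. The
component of each orthogonal to its eigenvector has norm at most $\eta$. Hence
$\|Gu'\|^2\ge(1-\eta^2)\lambda_+$ and $\|Gv'\|^2\le\lambda_-+\eta^2\lambda_+$,
and
\[
  \|Gu\|^2-\|Gv\|^2\le\lambda_+-\frac{\lambda_-}{q^2}
  \le\frac{1+\eta^2/q^2}{1-\eta^2}\,\|Gu'\|^2-\frac{\|Gv'\|^2}{q^2}.
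\]
The coefficient of $\|Gu'\|^2$ is at most $401/399<\kappa^2$. Therefore
$W(u,v)\le W(u',v'/(\kappa q))^{\kappa^2}\le W(u',v'/(\kappa q))$.
\end{proof}

\section{Example Details}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:clt}}
\begin{proof}
Take $D=0$. Then $\bar\rho\le0.0202<e^{-2}$, so $\bar\rho^{\,n}\le1/m$. By
\eqref{eq:R} in case (a), $\|H_{12}\|$ and $\|H_{21}\|$ are $O_P(1/(mn))$. Thus
\eqref{eq:AB} with $k=1$ reads
\[
  \widehat\theta_1^+-\theta_1^*
  =\frac{(S_1)_{12}+O_P(1/(mn))}{(S_1)_{11}+O_P(1/(mn))}.
\]
Given the labels and covariates, $\sqrt{mn}\,(S_1)_{12}$ has law
$\N(0,2(S_1)_{11})$. The entry $(S_1)_{11}$ has mean $1$ and variance $O(1/m)$,
so it tends to $1$ in probability. Slutsky's lemma finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:base}}
\begin{proof}
Put $\gamma=\alpha/(1-\alpha)$, $U_j=\|X_j\be_1\|^2$, $V_j=\|X_j\be_2\|^2$ and
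$T=\sum_j(U_j+V_j)$. Write $w_1^j$ for the weight $w_1$ of client $j$. The matrix
$\sum_jw_1^jX_j^TX_j$ has norm at most $T$. The first coordinate of the normal
equations of the M-step therefore gives
\[
  T\,\|\widehat\theta_1^+\|
  \ge\Delta\sum_{j:Z_j=2}w_1^jU_j-\sum_j|\langle X_j\be_1,\varepsilon_j\rangle|.
\]
Let $N$ count the clients with $Z_j=2$ and $1\le U_j<\gamma^2V_j$. Hold all
$(Z_j,G_j)$ fixed and let $\Delta\to\infty$. Then $w_1^j\to1$ for each counted
client, so
\begin{equation}\label{eq:liminf}
  \liminf_{\Delta\to\infty}\|\widehat\theta_1^+\|/\Delta\ge N/T.
\end{equation}

The variables $U_j$ and $V_j$ are independent $\chi_n^2$. Cram\'er's theorem
\cite[Theorem~2.2.30]{DZ} states that, for open $\mathcal O\subset(0,\infty)^2$,
\[
  \liminf_{n\to\infty}\frac1n\log\Prob\big((U_j,V_j)/n\in\mathcal O\big)
  \ge-\inf_{\mathcal O}J,
  \qquad J(u,v)=\tfrac12\big(u+v-2-\log(uv)\big).
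\]
Take $\mathcal O=\{(u,v):\gamma^2<u<\gamma^2v\}$. Its closure contains the point
$(2\gamma^2,2)/(1+\gamma^2)$, at which $J$ is continuous and equals
$-\log\psi(\gamma)$. Hence the binomial variable $N$ has mean at least
$m\psi(\gamma)^ne^{-o(n)}$, which tends to infinity.

By Chebyshev's inequality, $N\ge\E N/2$ and $T\le3mn$ with probability tending to
one. Since $\beta<\psi(\gamma)$, it follows that $\Prob(N/T\ge2\beta^n)\to1$. For
each $n$, \eqref{eq:liminf} and Fatou's lemma give
\[
  \Prob\big(\|\widehat\theta_1^+\|\ge\Delta\beta^n\big)
  \ge\Prob(N/T\ge2\beta^n)-1/n
\]
for all sufficiently large $\Delta$. As $\theta_1^*=0$, this is the claim.
\end{proof}

\end{document}
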